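# Worst-case optimal portfolios under stress scenarios: Necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an investor who faces finitely many stresses of known size but unknown time and order. For constant market coefficients and CRRA utility, Korn and Müller gave a verification theorem with sufficient conditions for worst-case optimality. We prove a verification theorem whose conditions are also necessary. It covers any number of stresses and stocks, random coefficients that may react to the stresses, and general utility functions with infinite marginal utility at zero. We assume that short sales are allowed, the interest rate is bounded, the other coefficients are pathwise bounded, and the positive part of attainable utility is uniformly integrable. The main step is to show that a least favourable scenario exists and is given by stress intensities. We also obtain existence of an optimal portfolio process and uniqueness of the optimal wealth before the first stress. For CRRA utility and bounded coefficients that depend on the stresses only through which ones have occurred, the solution is given by a system of quadratic backward stochastic differential equations. In the two-stress model of Korn and Müller, their conditions can always be met, and they determine the optimal pre-stress strategy before the horizon.

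**Keywords** Optimal portfolios · Stress scenarios · Verification theorem · Least favourable intensities · Random coefficients

**JEL classification** C61 · G11 · G32

## 1 Introduction

Supervisors ask banks and insurers to show that their portfolios survive prescribed market shocks. A stress test specifies the size of each shock, but attaches no probability to it (see [7]). An investor who builds such tests into the decision problem has to prepare for the worst times and the worst order in which the shocks can arrive.

This leads to the worst-case approach of Korn and Wilmott [17]. Korn and Steffensen [16] derived a system of HJB equations for it, with a verification result that presupposes a smooth solution. Seifried [20] solved the problem for CRRA utility by means of indifference martingales. A random number of crashes is treated in [2], and several assets in [14].

The closest work is that of Korn and Müller [15], who consider stresses of different types, constant coefficients and CRRA utility. For two stresses they prove that an optimal portfolio process exists, and they indicate the extension to more stresses. Their main result [15, Theorem 3] states that a process is optimal if, on each of finitely many time intervals, it solves certain differential equations with nonnegative Lagrange multipliers. They note that they obtain only sufficient conditions, and they find candidates heuristically.

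Desmettre, Merkel, Mickel and Steinicke [5] allow random coefficients for one stock, one crash and logarithmic utility. Their Remark 11 explains why their argument does not carry over directly to power utility. Their model also has Lévy jumps and a ban on short sales, which we do not consider.

The problem can also be read as one of ambiguity, but the usual compactness assumptions of that theory fail. Schied and Wu [19] work with a weakly compact set of densities, and Neufeld and Nutz [18] with a bounded set of Lévy triplets. Backhoff and Fontbona [1] dispense with compactness in dominated models, but obtain a worst-case measure only for complete markets. Here the market is incomplete, the scenarios are not dominated, and a stress may be concentrated at a single instant.

Our key observation is that such concentration is never in the market's interest. If a stress is likely within a very short time, a brief short position earns a large gain at almost no cost. This restores compactness along minimizing sequences. Under the boundedness and integrability assumptions (A1) and (A2) below, we obtain

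- an optimal predictable portfolio process, and uniqueness of the optimal wealth before the first stress (Theorem 1),
- a least favourable scenario in which the stresses have intensities (Theorem 1),
- necessary and sufficient conditions for optimality up to null sets, if $U'(0+)=\infty$ (Theorem 2),
- a solution by backward stochastic differential equations (BSDEs) for every CRRA utility, if the coefficients are bounded and depend on the stresses only through the set of remaining ones (Theorem 3),
- solvability of the conditions of [15, Theorem 3], and their necessity on $[0,T)$ (Corollary 1).

Section 2 introduces the model. In Sect. 3 we express the worst-case bound through a single local martingale. Section 4 solves the worst-case problem, and Sect. 5 contains the verification theorem. CRRA utility is treated in Sect. 6.

## 2 Worst-case portfolio optimization

**Basic mathematical assumptions.** Fix $T>0$, $n\ge1$ and $m\ge d\ge1$. An element of $\Omega$ consists of a continuous path $W$ in $\mathbb R^m$ starting at zero, and of times $\xi_1,\dots,\xi_n\in[0,T]\cup\{\infty\}$ whose finite values are distinct. We put

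$$J_j(t)=1_{\{\xi_j\le t\}},\qquad A(t)=\{j:\xi_j\ge t\}.$$

Thus $A(t)$ is the set of stresses that can still occur. The ordered stress times are $\tau_1\le\dots\le\tau_n$, with $\tau_0=0$ and $\tau_{n+1}=\infty$.

The filtration $(\mathcal F_t)$ is generated by $W$ and the $J_j$, and is augmented as usual when a measure is fixed. A process is predictable if it is a Borel function of $t$, of $W(\cdot\wedge t)$ and of the stresses strictly before $t$. A stress *occurs in* $H\subseteq[0,T]\times\Omega$ if $(\xi_j(\omega),\omega)\in H$ for some $j$.

**Definition 1** A *scenario* is a probability measure on $\Omega$ under which $W$ is an $(\mathcal F_t)$-Brownian motion. The set of scenarios is $\mathcal Q$.

So a scenario is the joint law of a Brownian motion and $n$ non-simultaneous stopping times, on any filtered space.

**Asset price dynamics.** The stresses are nonzero vectors $z^{(1)},\dots,z^{(n)}\in[0,1)^d$. We write $\mathbf 1=(1,\dots,1)^\top$ and $z_*=\min_j\mathbf 1^\top z^{(j)}>0$. Prices follow $dB=rB\,dt$, $B(0)=1$, and

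$$dS_i(t)=S_i(t-)\Big(b_i\,dt+\sum_{k}\sigma_{ik}\,dW_k-\sum_j z_i^{(j)}dJ_j\Big).$$

The coefficients $r,b,\sigma$ are predictable and $a=\sigma\sigma^\top$ is invertible. With $\kappa=\sigma^\top a^{-1}(b-r\mathbf 1)$ and $\zeta_j=\sigma^\top a^{-1}z^{(j)}$, we assume:

**(A1)** $|r|\le\bar r$ for a constant $\bar r$, and $|\sigma|+|\kappa|+\sum_j|\zeta_j|\le G(W)$ on $[0,T]\times\Omega$ for a Borel function $G$ that is a.s. finite under Wiener measure.

**Portfolio strategies.** The initial capital is $x>0$, and $\pi$ denotes the fractions of wealth held in the stocks.

**Definition 2** A predictable process $\pi$ is *admissible* if under every scenario the equation

$$dX(t)=X(t-)\Big((r+\pi^\top\sigma\kappa)\,dt+\pi^\top\sigma\,dW-\sum_j\pi^\top z^{(j)}dJ_j\Big),\qquad X(0-)=x,\tag{1}$$

has a nonnegative solution $X^\pi$ that is absorbed at zero.

Unlike [15], we do not require right-continuous strategies or strictly positive wealth. In the model of [15] our solution has both properties.

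**The worst-case optimization problem.** Let $U:(0,\infty)\to\mathbb R$ be strictly increasing, strictly concave and continuously differentiable, with limits $U(0)$ and $U(\infty)$. The problem is

$$v=\sup_{\pi\text{ admissible}}w(\pi),\qquad w(\pi)=\inf_{Q\in\mathcal Q}\mathbb E^Q[U(X^\pi(T))].$$

Scenarios for which the expectation has the form $\infty-\infty$ are left out of the infimum. This convention is void if $U$ is bounded on one side, and it is not needed for the strategy of Theorem 3.

**Scenarios with intensities.** Let $\ell=(1+\sum_j|\zeta_j|)^{-1}\in(0,1]$ and $\ell_j=\ell\,1_{\{j\in A(t)\}}$. The reference scenario $P$ is the one in which $J_j$ has intensity $\ell_j$. It is only a technical device. Let $\mathcal Q_a$ be the set of scenarios $Q\ll P$. We use the following standard facts, see [10, Ch. III].

Under $Q\in\mathcal Q_a$ each $J_j$ has a predictable intensity $\lambda_j$, which we take to be zero for $j\notin A(t)$. Every $Q$-local martingale is a constant plus stochastic integrals with respect to $W$ and the $J_j-\int\lambda_j\,dt$. The density process $Z$ of $Q$ jumps only at stress times and, until it reaches zero,

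$$Z(t)=\prod_{j:\,\xi_j\le t}\frac{\lambda_j(\xi_j)}{\ell(\xi_j)}\;\exp\Big(-\int_0^t\sum_j(\lambda_j-\ell_j)\,ds\Big).\tag{2}$$

Conversely, any intensities with $\int_0^T\lambda_j\,dt<\infty$ $P$-a.s. define a scenario in $\mathcal Q_a$: stress $j$ is triggered when $\int\lambda_j\,dt$ reaches an independent exponential variable.

Let $\mathcal Q_b\subseteq\mathcal Q_a$ consist of the scenarios for which $\lambda_j/\ell$, $j\in A(t)$, is bounded and bounded away from zero. By (2), these are the scenarios whose density is bounded and bounded away from zero. Hence $\mathcal Q_b$ is convex.

Finally, let $\mathcal X$ be the set of nonnegative self-financing wealth processes under $P$ that start at $x$. Put $\mathcal C=\{g:0\le g\le X(T)\text{ for some }X\in\mathcal X\}$. We assume:

**(A2)** The family $\{U(g)^+:g\in\mathcal C\}$ is uniformly integrable under $P$.

**Lemma 1** (Attainable wealth) *Let (A1) hold. Then $\mathcal C$ is convex, and closed and bounded in probability. Every $X\in\mathcal X$ is absorbed at zero and solves (1) under $P$ for some predictable $\pi$. Moreover, each of the following implies (A2):*

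*(a) $U$ is bounded above.*

*(b) $U(y)\le C(1+\ln(1+y))$ and $\mathbb E^P\int_0^T|\kappa|^2dt<\infty$.*

*(c) $U(y)\le C(1+y^p)$ with $p\in(0,1)$, and $\mathbb E^P\exp(c\int_0^T|\kappa|^2dt)<\infty$ for some $c>2q^2+q$, where $q=p/(1-p)$.*

*Proof* Put $\kappa_0=\kappa-\sum_j\ell_j\zeta_j$, so that $|\kappa-\kappa_0|\le1$. Let $N$ be the stochastic exponential of $-\int\kappa_0^\top dW$. By Itô's rule, $N$ and the $NS_i/B$ are $P$-local martingales. So $NX/B$ is a supermartingale for $X\in\mathcal X$, which gives absorption and boundedness in probability. Since $a$ is invertible, the stock holdings vanish a.e. after absorption. Before absorption, dividing the invested amounts by $X(t-)$ gives $\pi$.

Given boundedness in probability, [4, Lemma 3.1] states that $g\ge0$ lies in $\mathcal C$ if and only if $\mathbb E^P[N'(T)g/B(T)]\le x$ for every strictly positive local martingale deflator $N'$ with $N'(0)=1$. Closedness follows by Fatou's lemma.

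Case (a) is clear. For the others, write $N=N(T)$ and note that $\mathbb E^P[Ng]\le xe^{\bar rT}$. In case (b), use $\ln(1+g)\le\ln(1+Ng)+|\ln N|$. In case (c), Hölder's inequality gives, for every event $F$,

$$\mathbb E^P[g^p1_F]\le \mathbb E^P[Ng]^p\,\mathbb E^P[N^{-q}1_F]^{1-p}.$$

The Cauchy–Schwarz inequality gives $\mathbb E^P[N^{-q}]^2\le\mathbb E^P\exp((2q^2+q)\int_0^T|\kappa_0|^2dt)<\infty$. □

For example, the Kim–Omberg model satisfies (A1) and the moment condition in (b). So does the Heston model under the Feller condition, with excess return proportional to the variance. From now on (A1) and (A2) are in force.

## 3 Guarantees and the worst-case bound

The next notion takes over the role of the indifference martingales of [20] and the minimum process of [15]. Replacing a constraint in expectation by an auxiliary martingale is a known device, see [3].

**Definition 3** A *guarantee* for $X\in\mathcal X$ is a continuous $P$-local martingale $M$ with $M(t)\le\mathbb E^P[U(X(T))\mid\mathcal F_t]$ for all $t$. Its *level* is $M(0)$.

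Such an $M$ has the form $M(0)+\int\alpha^\top dW$. We have, $P$-a.s.,

$$M(T)\le U(X(T)),\qquad \max_tM(t)<U(\infty),\qquad M(t)\le U(0)\text{ whenever }X(t)=0.\tag{3}$$

For finite $U(\infty)$, the middle statement holds because a martingale with strictly positive terminal value has paths bounded away from zero.

**Proposition 1** (Existence of a guarantee) *If $X\in\mathcal X$ and $\mathbb E^Q[U(X(T))]\ge c>-\infty$ for all $Q\in\mathcal Q_b$, then $X$ has a guarantee of level $c$.*

*Proof* We adapt the decomposition argument of El Karoui and Quenez [6]. Let $f=U(X(T))$ and

$$Y(t)=\operatorname*{ess\,inf}_{Q\in\mathcal Q_b}\mathbb E^Q[f\mid\mathcal F_t].$$

Intensities can be switched at time $t$ on any event in $\mathcal F_t$. So, given $Q\in\mathcal Q_b$, $Y(t)$ is a decreasing limit along scenarios that agree with $Q$ on $\mathcal F_t$. By monotone convergence, $Y$ is a submartingale under every $Q\in\mathcal Q_b$. Passing to right limits, we may take $Y$ càdlàg, with $Y(0)\ge c$ and $Y(t)\le\mathbb E^P[f\mid\mathcal F_t]$.

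Its Doob–Meyer decomposition under $P$ reads

$$dY=\alpha^\top dW+\sum_j\eta_j(dJ_j-\ell_j\,dt)+d\Lambda.$$

Under intensities $\lambda$ the predictable part becomes $d\Lambda+\sum_j\eta_j(\lambda_j-\ell_j)\,dt$, and this must be nonnegative.

Take $\lambda_j=k\ell_j$ on $\{\eta_j<0\}$ and $\lambda_j=\ell_j$ elsewhere. Letting $k\to\infty$ shows that $\eta_j\ell_j\ge0$ a.e. Taking $\lambda_j=\ell_j/k$ instead shows that $d\Lambda\ge\sum_j\eta_j\ell_j\,dt$. Hence $Y-\int\alpha^\top dW$ is increasing, and $M=c+\int\alpha^\top dW\le Y$ is a guarantee. □

A guarantee is defined under $P$ alone, while the market may strike at times that $P$ does not see. The next result closes this gap.

**Proposition 2** (Guarantee principle) *Let $X\in\mathcal X$ have the portfolio process $\pi$ and a guarantee $M$.*

*(a) Let $Q\in\mathcal Q_a$, let $\rho\le\nu\le T$ be stopping times and let $E\in\mathcal F_\rho$. If $1_EM(\nu)^+$ is $Q$-integrable, then $M(\rho)\le\mathbb E^Q[M(\nu)\mid\mathcal F_\rho]$ on $E$.*

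*(b) If $Q\in\mathcal Q_a$ and $\mathbb E^Q[U(X(T))]=M(0)$, then $M(\rho)=\mathbb E^Q[U(X(T))\mid\mathcal F_\rho]$ for all stopping times $\rho\le T$.*

*(c) There is an admissible $\tilde\pi$, equal to $\pi$ $dt\otimes P$-a.e., with $w(\tilde\pi)\ge M(0)$.*

*Proof* We proceed in five steps.

(i) *Pathwise versions.* Fix predictable versions of $M(t)$, $\alpha(t)$ and $X(t-)$. Approximate the integrands $\alpha$ and $X(t-)\sigma^\top\pi$ by elementary predictable processes. Along a subsequence, $P$-a.s., the approximations converge in $L^2(dt)$ and their integrals converge uniformly.

Let $\Gamma_0$ be a Borel set with $P(\Gamma_0)=1$ on which these convergences hold and on which $X$ and $M$ satisfy their equations with the limiting integrals. We also require on $\Gamma_0$ that (3) holds and that $X$ is nonnegative and absorbed at zero.

For $k>M(0)$, optional stopping gives

$$k\,P(\max M\ge k)\le\mathbb E^P\big[U(X(T))^+1_{\{\max M\ge k\}}\big],$$

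which tends to zero as $k\to\infty$. So there are positive $k_l\uparrow\infty$ such that $\Phi=\sum_lk_l1_{\{\max M\ge k_l\}}$ is $P$-integrable.

(ii) *An exceptional set of times.* Let $P^0_{t,\omega}$ be the law of the path that agrees with $\omega$ on $[0,t]$ and then continues with Brownian increments and no further stress. For $j\in A(t)$, obtain $\omega^{t,j}$ from $\omega$ by deleting all stresses at or after $t$ and inserting stress $j$ at $t$.

Let $\Gamma$ be a Borel set with $P(\Gamma)=1$. Define $D_j(\Gamma)$ as the set of $(t,\omega)$ with $j\in A(t)$ such that, under $P^0_{t,\omega^{t,j}}$, either $\Gamma$ has probability less than one or $\Phi$ is not integrable. This set is predictable.

Since $\ell\le1$, the conditional law of $P$ given $\mathcal F_{\xi_j}$ dominates $e^{-nT}P^0_{\xi_j,\omega}$. Hence, $P$-a.s., stress $j$ does not occur in $D_j(\Gamma)$. Since $\ell>0$, the set $D_j(\Gamma)$ is $dt\otimes P$-null.

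Recursively, let $\Gamma_{l+1}$ be the set of $\omega\in\Gamma_l$ for which the time section of $\bigcup_jD_j(\Gamma_l)$ is Lebesgue null. Then $P(\Gamma_l)=1$ for all $l$, and $D=\bigcup_{l,j}D_j(\Gamma_l)$ is predictable and $dt\otimes P$-null. Let $\vartheta$ be the first time at which a stress occurs in $D$. Then $\vartheta=\infty$ $P$-a.s.

(iii) *An arbitrary scenario.* Let $Q\in\mathcal Q$, and let $\omega^{(i)}$ be the path $\omega$ with only its first $i$ stresses kept. Let $i\ge1$. By the strong Markov property of $W$, on $\{\tau_i\le T\}$ the conditional law of $\omega^{(i)}$ given $\mathcal F_{\tau_i}$ is $P^0_{\tau_i,\omega}$. So, $Q$-a.s. on $\{\tau_i<\vartheta\}$,

$$\omega^{(i)}\in\bigcap_l\Gamma_l\qquad\text{and}\qquad\mathbb E^Q[\Phi(\omega^{(i)})\mid\mathcal F_{\tau_i}]<\infty.\tag{4}$$

For $i=0$, (4) holds a.s. on $\Omega$, because the law of $\omega^{(0)}$ is at most $e^{nT}P$.

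Predictable processes take the same values at $\omega$ and $\omega^{(i)}$ on $[0,\tau_{i+1}]$. Apply this with $i$ equal to the number of stresses before $\vartheta$. It follows that the approximations of step (i) converge $Q$-a.s. on $[0,\vartheta\wedge T]$, so their limits are the stochastic integrals under $Q$. Thus, under $Q$, $M(\cdot\wedge\vartheta)$ is a continuous local martingale and $X$ solves (1) before $\vartheta$. Moreover, the times before $\vartheta$ that lie in $D$ form a Lebesgue null set.

(iv) *Proof of (a) and (b).* We prove the inequality in (a) for every $Q\in\mathcal Q$, provided that $\nu\le\vartheta$. This proviso is void for $Q\in\mathcal Q_a$.

Put $s_i=\rho\vee(\tau_i\wedge\nu)$, so that $s_0=\rho$ and $s_{n+1}=\nu$. On $\{s_i<s_{i+1}\}$ we have $\tau_i<\vartheta$ and $[s_i,s_{i+1}]\subseteq[\tau_i,\tau_{i+1}]$. Let $\chi_l$ be the first time after $s_i$ at which $M\ge k_l$. A local martingale that is bounded above is a submartingale. So on $\{s_i<s_{i+1},\,M(s_i)<k_l\}$,

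$$M(s_i)\le\mathbb E^Q\big[M(s_{i+1})1_{\{\chi_l>s_{i+1}\}}\mid\mathcal F_{s_i}\big]+k_l\,Q(\chi_l\le s_{i+1}\mid\mathcal F_{s_i}).$$

The sum over $l$ of the last terms is at most $\mathbb E^Q[\Phi(\omega^{(i)})\mid\mathcal F_{s_i}]$, which is finite by (4). If $1_EM(s_{i+1})^+$ is integrable, letting $l\to\infty$ therefore gives

$$M(s_i)\le\mathbb E^Q[M(s_{i+1})\mid\mathcal F_{s_i}]\quad\text{on }E.$$

Then $1_EM(s_i)^+$ is integrable as well, and downward induction on $i$ proves (a).

In the situation of (b), part (a) gives $M(\rho)\le\mathbb E^Q[U(X(T))\mid\mathcal F_\rho]$, and then also $M(0)\le\mathbb E^Q[M(\rho)]$. This forces equality.

(v) *Proof of (c).* Put

$$K(t)=\frac{e^{\bar rT}U^{-1}(M(t))}{z_*X(t-)}$$

if $X(t-)>0$ and $U(0)<M(t)<U(\infty)$, and $K(t)=0$ otherwise. For $t\le\vartheta$ let $\tilde\pi=\pi$ off $D$ and $\tilde\pi=-K\mathbf 1$ on $D$. For $t>\vartheta$ let $\tilde\pi=0$.

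By step (iii), in every scenario $\tilde\pi$ generates the wealth $X$ before $\vartheta$. The stress at $\vartheta$ yields a gain of at least $K(\vartheta)z_*X(\vartheta-)$. Hence $\tilde\pi$ is admissible, and (3) and (4) give $U(X^{\tilde\pi}(T))\ge M(\vartheta\wedge T)$.

If the left side has an integrable positive part, step (iv) shows that its expectation is at least $M(0)$. Otherwise the expectation is $+\infty$ or the scenario is left out. □

## 4 The multi-stress worst-case problem

**Existence of an optimal guarantee.** Write $v(Q)=\sup_{g\in\mathcal C}\mathbb E^Q[U(g)]$ for $Q\in\mathcal Q_b$. The first lemma is a standard minimax argument, compare [1, 19, 22].

**Lemma 2** (Minimax identity) *The value $v$ is finite and equals $\inf_{Q\in\mathcal Q_b}v(Q)$. Some $\hat X\in\mathcal X$ has a guarantee of level $v$.*

*Proof* The infimum $\bar v$ is finite by (A1) and (A2), and clearly $v\le\bar v$. For $c<\bar v$ and $Q\in\mathcal Q_b$, the set $\{g\in\mathcal C:\mathbb E^Q[U(g)]\ge c\}$ is convex. It is closed by (A2) and Fatou's lemma.

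These sets have the finite intersection property. Otherwise, for some $c<\bar v$ and $Q_1,\dots,Q_k$, the convex set

$$\{y\in\mathbb R^k:\text{ some }g\in\mathcal C\text{ has }y_i\le\mathbb E^{Q_i}[U(g)]\text{ for all }i\}$$

would miss $(c,\infty)^k$. Separation would then give a convex combination $Q$ of the $Q_i$ with $v(Q)\le c$, which is impossible.

By [22, Theorem 3.1], closed convex subsets of a closed, convex and bounded set of nonnegative random variables have a common point whenever they have the finite intersection property. So some $\hat X\in\mathcal X$ satisfies $\mathbb E^Q[U(\hat X(T))]\ge\bar v$ on $\mathcal Q_b$. Propositions 1 and 2(c) finish the proof. □

For the rest of this section we fix $\hat X$ and its guarantee $M$ of level $v$.

**Stresses cannot concentrate.** The following lemma makes the short-selling argument of the introduction precise. It starts at a stopping time because we also use it for uniqueness.

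**Lemma 3** (No concentration) *Fix $\delta>0$, $C>0$ and $u<U(\infty)$. For each $k$, let $Q_k\in\mathcal Q_a$, let $\rho_k\le T$ be a stopping time, and let $E_k\in\mathcal F_{\rho_k}$ be an event on which $\hat X(\rho_k)\ge\delta$ and $|M(\rho_k)|\le C$.*

*Assume there are $\varepsilon_k\to0$ such that every $X\in\mathcal X$ which agrees with $\hat X$ on $[0,\rho_k]$ and off $E_k$ satisfies $U(X(T))^+\in L^1(Q_k)$ and*

$$\mathbb E^{Q_k}\big[1_{E_k}\big(U(X(T))-M(\rho_k)\big)\big]\le\varepsilon_k.\tag{5}$$

*Let $H_k\subseteq\{t>\rho_k,\ M(t)\le u\}$ be predictable sets with $\int_0^T1_{H_k}dt\to0$ in $Q_k$-probability. Then*

$$Q_k\big(E_k\cap\{\text{a stress occurs in }H_k\}\big)\to0.$$

*Proof* Choose $K$ with $U(K)>u$, put $K'=Ke^{\bar rT}/z_*$, and fix $\varepsilon\in(0,1)$. On $E_k$ we split the wealth at time $\rho_k$ into three accounts.

1. The first follows $(1-\varepsilon)\hat X$.
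2. The second starts with $\varepsilon\delta/2$. At times in $H_k$ it is short the amount $K'B(t)$ of every stock, and otherwise it holds no stocks. It stops trading when it reaches zero or after the first stress in $H_k$.
3. The remainder, at least $\varepsilon\delta/2$, stays in the money market account.

The total is a process $X\in\mathcal X$ to which (5) applies. Let $F_k\subseteq E_k$ be the event that a stress occurs in $H_k$ before the second account reaches zero.

Before it stops, the discounted loss of that account is $K'\int1_{H_k}\mathbf 1^\top\sigma(\kappa\,dt+dW)$. The law of $G(W)$ is the same in all scenarios. So by (A1), the total variation of the drift and the quadratic variation of this process tend to zero in $Q_k$-probability, and hence so does its maximum. Therefore

$$Q_k\big(E_k\cap\{\text{a stress occurs in }H_k\}\big)-Q_k(F_k)\to0.\tag{6}$$

Let $\nu$ be the time of the first stress in $H_k$ on $F_k$, and $\nu=T$ otherwise. On $F_k$ we have $X(T)\ge K$ and $M(\nu)\le u$. On $E_k\setminus F_k$, concavity gives $U(X(T))\ge(1-\varepsilon)M(T)+\varepsilon U(\delta_0)$, where $\delta_0=e^{-\bar rT}\delta/2$. Thus, on $E_k$,

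$$U(X(T))\ge(1-\varepsilon)M(\nu)-\varepsilon\big(|U(\delta_0)|+|u|\big)+(U(K)-u)1_{F_k}.$$

In particular $1_{E_k}M(\nu)^+$ is integrable. Proposition 2(a) and (5) now yield

$$(U(K)-u)\,Q_k(F_k)\le\varepsilon_k+\varepsilon\big(C+|U(\delta_0)|+|u|\big).$$

Combine this with (6), let $k\to\infty$, and then let $\varepsilon\to0$. □

**Theorem 1** (Solution of the multi-stress worst-case problem) *Let (A1) and (A2) hold.*

*(i) There is an admissible $\hat\pi$ with $w(\hat\pi)=v$.*

*(ii) There is a least favourable scenario with intensities. That is, some $\hat Q\in\mathcal Q_a$ satisfies $U(X(T))^+\in L^1(\hat Q)$ and $\mathbb E^{\hat Q}[U(X(T))]\le v$ for all $X\in\mathcal X$.*

*(iii) All optimal portfolio processes have $P$-a.s. the same wealth before $\tau_1$. They coincide $dt\otimes P$-a.e. before $\tau_1$ wherever this wealth is positive.*

*Proof* (i) This follows from Lemma 2 and Proposition 2(c).

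(ii) Choose $Q_k\in\mathcal Q_b$ with $v(Q_k)\to v$, with intensities $\lambda^k$ and densities $Z_k$. Put $h_k(t)=\max_j\lambda^k_j(t)/\ell(t)$ and $h_k(\infty)=0$. Then

$$\int_0^T1_{\{h_k>L\}}dt\le\frac{1+G(W)}{L}\int_0^T\sum_j\lambda_j^k\,dt.$$

The last integral has $Q_k$-expectation at most $n$. We claim that for every $u<U(\infty)$,

$$\lim_{L\to\infty}\sup_kQ_k\big(\text{a stress occurs in }\{h_k>L,\ M\le u\}\big)=0.\tag{7}$$

Each $h_k$ is bounded, so a failure of (7) would occur along a subsequence with levels $L_k\to\infty$. This is excluded by Lemma 3 with $\rho_k=0$, $E_k=\Omega$ and $\varepsilon_k=v(Q_k)-v$.

Next we show by induction on $i$ that the laws of $h_k(\tau_i)$ under $Q_k$ are tight. For $L'\ge1$ and $u<U(\infty)$,

$$Q_k(h_k(\tau_i)>L)\le Q_k\big(h_k(\tau_i)>L,\ M(\tau_i)\le u\big)+\sum_{1\le l<i}Q_k(h_k(\tau_l)>L')+e^{nT}(L')^nP(\max M\ge u).$$

Indeed, on the remaining event $M$ first enters $[u,\infty)$ at a time $\chi<\tau_i$, and all stresses up to $\chi$ have $h_k\le L'$. On the $\mathcal F_\chi$-measurable event that $\chi\le T$ and all stresses up to $\chi$ have $h_k\le L'$, (2) gives $Z_k(\chi)\le e^{nT}(L')^n$.

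To make the three terms small, first choose $L'$ by the induction hypothesis, then $u$ by (3), and then $L$ by (7).

By (2), $Z_k(T)\le e^{nT}\prod_i\max\{1,h_k(\tau_i)\}$. So the laws of $Z_k(T)$ under $Q_k$ are tight, which says exactly that $(Z_k(T))_k$ is uniformly integrable under $P$. A subsequence converges weakly in $L^1(P)$ to the density of a probability measure $\hat Q$. The Brownian property of $W$ is a family of identities between expectations of bounded functions, so $\hat Q\in\mathcal Q_a$.

For $g\in\mathcal C$ put $g_\varepsilon=(1-\varepsilon)g+\varepsilon xB(T)$. For every $L>0$ the variable $U(g_\varepsilon\wedge L)$ is bounded, so its $\hat Q$-expectation is at most $\lim v(Q_k)=v$. Monotone convergence gives $\mathbb E^{\hat Q}[U(g_\varepsilon)]\le v$. Since $U(g_\varepsilon)\ge(1-\varepsilon)U(g)+\varepsilon U(xB(T))$, the claim follows as $\varepsilon\to0$.

(iii) Let $Z$ be the density process of $\hat Q$ and $\rho=\inf\{t:Z(t)=0\}$. Let $X$ be the wealth of an optimal process. Both $X$ and $\hat X$ attain the maximum $v$ under $\hat Q$, so $X(T)=\hat X(T)$ $\hat Q$-a.s. by strict concavity.

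If one of them exceeded the other at some time with positive $\hat Q$-probability, it could switch to the holdings of the other and keep the surplus. This would contradict (ii). Hence $X=\hat X$ before $\rho$, $P$-a.s. Both are continuous before $\tau_1$ and absorbed at zero, so it suffices to prove

$$P\big(\rho<\tau_1,\ \hat X(\rho)>0\big)=0.\tag{8}$$

Suppose that (8) fails. By (3) there are $\delta,C>0$ and $u_0<u<U(\infty)$ such that

$$E=\{\rho<\tau_1,\ \hat X(\rho)>\delta,\ |M(\rho)|<C,\ M(\rho)<u_0\}$$

has $P(E)>0$. For $k\ge2$ put $\rho_k=\inf\{t:Z(t)\le1/k\}\wedge T$ and

$$E_k=\{\rho_k<\tau_1\wedge T,\ \hat X(\rho_k)>\delta,\ |M(\rho_k)|<C,\ M(\rho_k)<u_0\}.$$

By continuity before $\tau_1$, we have $Z(\rho_k)=1/k$ on $E_k$, and $E\subseteq\liminf E_k$. Let $Q_k\in\mathcal Q_a$ have the density $kZ(T)1_{E_k}+1_{E_k^c}$. It follows $P$ until $\rho_k$, and on $E_k$ it then switches to the intensities of $\hat Q$. In particular, $\liminf Q_k(E_k)\ge P(E)>0$.

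Condition (5) holds with $\varepsilon_k=0$. Indeed, $Q_k=k\hat Q$ on $E_k$. For a competitor $X'$ as in Lemma 3, part (ii) and Proposition 2(b) give

$$\mathbb E^{\hat Q}[1_{E_k}U(X'(T))]\le\mathbb E^{\hat Q}[1_{E_k}U(\hat X(T))]=\mathbb E^{\hat Q}[1_{E_k}M(\rho_k)].$$

For $\Delta>0$ let $\chi_k=\inf\{t>\rho_k:M(t)\ge u\}\wedge(\rho_k+\Delta)\wedge T$. Between stresses, $Z$ grows by a factor of at most $e^{nT}$. Hence

$$Q_k(E_k\cap\{\chi_k<\tau_1\})\le e^{nT}P(E_k\cap\{Z(\chi_k)>0\}).$$

The right side tends to zero, as the following two cases show.

- On $\{\rho\ge\tau_1\}$, $Z$ is a.s. bounded away from zero before $\tau_1$, because $\tau_1$ is totally inaccessible. Such a path lies in only finitely many $E_k$.
- On $\{\rho<\tau_1\}$ we have $\rho_k\uparrow\rho$. If the path lies in infinitely many $E_k$, then $M(\rho)\le u_0<u$. So $\chi_k\ge\rho$ and $Z(\chi_k)=0$ for large $k$.

The convergence persists if $\Delta=\Delta_k$ tends to zero slowly enough. Lemma 3, with $H_k=(\rho_k,\chi_k]$ on $E_k$, gives $Q_k(E_k\cap\{\tau_1\le\chi_k\})\to0$ as well. So $Q_k(E_k)\to0$, a contradiction. This proves (8).

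The statement on portfolio processes follows by comparing the $dW$-terms in (1), since $a$ is invertible. □

**Remark 1** (*No randomization is needed*) Conditioning on the exponential variables writes every $Q\in\mathcal Q_a$ as a mixture of scenarios in which the $\xi_j$ are stopping times of $W$ alone. By Fubini's theorem, applied to the pathwise versions in the proof of Proposition 2, Theorem 1 remains true with the same value if the market may use only such stopping times.

## 5 A verification theorem with necessary and sufficient conditions

Two conditions characterize optimality. The first says that the guarantee is exact in some scenario $Q$. The second is the first-order condition of the ordinary portfolio problem under $Q$, in a forward–backward form similar to that of [8].

**Theorem 2** (Verification theorem) *Let (A1) and (A2) hold, and let $U'(0+)=\infty$. Let $X\in\mathcal X$ have the portfolio process $\pi$. Then $\pi$ agrees $dt\otimes P$-a.e. with a worst-case optimal portfolio process if and only if there are a guarantee $M$ for $X$ and a scenario $Q\in\mathcal Q_a$, with intensities $\lambda_j$, that have the following properties.*

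*(i) $\mathbb E^Q[U(X(T))]=M(0)$.*

*(ii) Under $Q$, $X(T)$ is strictly positive and $X(T)U'(X(T))$ is integrable. Write the martingale $Y(t)=\mathbb E^Q[X(T)U'(X(T))\mid\mathcal F_t]$ as*

$$dY(t)=Y(t-)\Big(\beta^\top dW+\sum_j\eta_j(dJ_j-\lambda_j\,dt)\Big).$$

*Then, $dt\otimes Q$-a.e., $\pi^\top z^{(j)}<1$ for $j\in A(t)$, and*

$$\pi=a^{-1}\Big(b-r\mathbf 1+\sigma\beta-\sum_{j\in A(t)}\mu_jz^{(j)}\Big),\qquad\mu_j=\frac{\lambda_j(1+\eta_j)}{1-\pi^\top z^{(j)}}\ge0.\tag{9}$$

*In that case $v=M(0)$ and $Q$ is least favourable.*

*Proof* Both directions use the same computation. Suppose that all statements of (ii) hold, except possibly the first equation in (9). Let $X'\in\mathcal X$ have the portfolio process $\pi'$, and put $R=X'/X$. Under $Q$,

$$dR=R(t-)\,(\pi'-\pi)^\top\Big((b-r\mathbf 1-a\pi)\,dt+\sigma\,dW-\sum_j\frac{z^{(j)}}{1-\pi^\top z^{(j)}}\,dJ_j\Big).$$

By the product rule, $YR$ has the drift rate

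$$Y(t-)R(t-)\,(\pi'-\pi)^\top g,\qquad g=b-r\mathbf 1-a\pi+\sigma\beta-\sum_{j\in A(t)}\mu_jz^{(j)}.\tag{10}$$

*Sufficiency.* By (9), $g=0$. The jump compensators $R(t-)\mu_j(\pi'-\pi)^\top z^{(j)}$ are pathwise integrable in time. Indeed, each is at most $R(t-)\lambda_j(1+\eta_j)$, and their sum is integrable because $g=0$. So $YR$ is a nonnegative local martingale, and

$$\mathbb E^Q[U'(X(T))X'(T)]\le\mathbb E^Q[U'(X(T))X(T)]\qquad\text{for all }X'\in\mathcal X.\tag{11}$$

Concavity and (i) give $\mathbb E^Q[U(X'(T))]\le M(0)$, so $v\le M(0)$. The process $\tilde\pi$ of Proposition 2(c) attains this bound.

*Necessity.* By Proposition 1, $X$ has a guarantee $M$ of level $v$. Take $Q=\hat Q$ from Theorem 1. Then (i) holds, and $X$ maximizes expected utility under $Q$.

Let $X'\in\mathcal X$ have a terminal value bounded away from zero. At time $T$, the quotients

$$\varepsilon^{-1}\big(U(X+\varepsilon(X'-X))-U(X)\big)$$

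are integrable, have nonpositive expectation, and increase to $U'(X)(X'-X)$ as $\varepsilon\downarrow0$. So this limit is integrable with nonpositive expectation.

Take $X'=xB$. As $U'(0+)=\infty$, we get $X(T)>0$. As $B(T)$ is bounded and bounded away from zero, $U'(X(T))$ and $X(T)U'(X(T))$ are integrable. Using $(1-\varepsilon)X'+\varepsilon xB$ and letting $\varepsilon\to0$, we obtain (11) for every $X'\in\mathcal X$.

A stress $j$ that occurs while $\pi^\top z^{(j)}\ge1$ leaves zero wealth, so $M\le U(0)$ at that time by (3). Since $\ell>0$, the set

$$\{j\in A(t),\ \pi^\top z^{(j)}\ge1,\ M>U(0)\}$$

is $dt\otimes P$-null. By Proposition 2(b), $M>U(0)$ under $Q$. Hence $\pi^\top z^{(j)}<1$ for $j\in A(t)$, $dt\otimes Q$-a.e.

For a rational vector $p$, let $\pi'(t)=p$ if $p^\top z^{(j)}<1$ for all $j\in A(t)$, and $\pi'(t)=0$ otherwise. Let $s<t$ and $F\in\mathcal F_s$. Consider the strategy that uses $\pi'$ on $(s,t]\times F$ and $\pi$ otherwise. On the $Q$-null set $\{X(t)=0\}$, let it hold no stocks after $t$. Under $Q$ its terminal wealth is

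$$X(T)\big(1_{F^c}+1_FR(t)/R(s)\big).$$

So (11) shows that $YR$ is a supermartingale. By (10), a.e. we have $(p-\pi)^\top g\le0$ for all rational $p$ in a neighbourhood of $\pi$. Thus $g=0$. Finally, $\mu_j\ge0$ because $Y>0$. □

## 6 Characterization of the solution for CRRA utility

In this section $U(y)=y^{1-\gamma}/(1-\gamma)$ with $\gamma>0$, where $\gamma=1$ means $U=\ln$. In addition to (A1), we assume that $r=r_{A(t)}$, $b=b_{A(t)}$ and $\sigma=\sigma_{A(t)}$. Here $r_A,b_A,\sigma_A$ are predictable functionals of $W$ for each $A\subseteq A_0=\{1,\dots,n\}$. We also assume that $r_A$, $\sigma_A$ and the corresponding $\kappa_A$ are bounded. Then (A2) holds by Lemma 1.

**Random coefficients.** Define

$$\phi_A(t,p,q)=r_A+p^\top\big(b_A-r_A\mathbf 1+(1-\gamma)\sigma_Aq\big)-\frac\gamma2|\sigma_A^\top p|^2+\frac{1-\gamma}2|q|^2.$$

In the Brownian filtration consider, recursively in $|A|$, the BSDEs

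$$dy_A=-\max_{p\in K_A(t,y_A)}\phi_A(t,p,q_A)\,dt+q_A^\top dW,\qquad y_A(T)=0,\tag{12}$$

where

$$K_A(t,y)=\big\{p\in\mathbb R^d:\ p^\top z^{(j)}\le1-e^{\,y-y_{A\setminus\{j\}}(t)}\text{ for all }j\in A\big\}.$$

The driver combines that of Hu, Imkeller and Müller [9] with a value-dependent constraint as in [16]. Recursive systems of BSDEs for defaults with a known law appear in [11].

**Theorem 3** (Solution for CRRA utility) *Under the assumptions of this section, (12) has a solution with all $y_A$ bounded. For any such solution, the maximizer $\pi_A$ in (12) satisfies*

$$\pi_A=\frac1\gamma(\sigma_A\sigma_A^\top)^{-1}\Big(b_A-r_A\mathbf 1+(1-\gamma)\sigma_Aq_A-\sum_{j\in A}\mu_{A,j}z^{(j)}\Big)\tag{13}$$

*with predictable $\mu_{A,j}\ge0$ that vanish where constraint $j$ is not binding.*

*The process $\hat\pi(t)=\pi_{A(t)}(t)$ is worst-case optimal, its wealth is strictly positive, and $v=U(xe^{y_{A_0}(0)})$. The intensities $\lambda_j=\mu_{A(t),j}(1-\hat\pi^\top z^{(j)})$, $j\in A(t)$, define a least favourable scenario.*

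*Proof* (i) *Solvability.* Suppose that the $y_{A\setminus\{j\}}$ have been found and are bounded. The unconstrained maximum of $\phi_A$ is at most $C_0(1+|q|^2)$ for a constant $C_0>0$. Replace $y$ by $y\wedge C_0T$ in $K_A$. Then $-k\mathbf 1$ is always feasible, for a fixed large $k$. So the driver is continuous in $(y,q)$ and bounded in absolute value by $C(1+|q|^2)$.

A BSDE with such a driver and a bounded terminal value has a solution with bounded first component [13]. By Itô's rule, $\exp(2C_0(y_A+C_0t))$ is a submartingale. Hence $y_A\le C_0T$, and the truncation is inactive.

For any bounded solution, Itô's rule for $\exp(4C_0y_A)$ bounds $\mathbb E^Q[\int_\rho^T|q_A|^2dt\mid\mathcal F_\rho]$ by a constant, for all scenarios $Q$ and stopping times $\rho$. That is, $\int q_A^\top dW$ is a BMO martingale in every scenario.

(ii) *Multipliers.* The constraints are linear, so the Karush–Kuhn–Tucker conditions give (13). By Carathéodory's theorem for cones, the stresses with $\mu_{A,j}>0$ can be taken linearly independent. Choosing the first suitable index set makes the multipliers predictable.

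Comparison with $-k\mathbf 1$ gives $|\sigma_A^\top\pi_A|\le C(1+|q_A|)$. Multiplying (13) by $\mathbf 1^\top\sigma_A\sigma_A^\top$ then gives $z_*\sum_j\mu_{A,j}\le C(1+|q_A|)$. Where constraint $j$ binds, $1-\pi_A^\top z^{(j)}$ is bounded. So the $\lambda_j$ are integrable in time and define a scenario $Q\in\mathcal Q_a$.

(iii) *Verification.* Put $\psi=\sigma^\top\hat\pi+q_{A(t)}$ and

$$V(t)=x\exp\Big(y_{A_0}(0)+\int_0^t\psi^\top dW-\frac{1-\gamma}2\int_0^t|\psi|^2ds\Big).$$

The stochastic exponential of a continuous BMO martingale is a martingale [12]. Hence $V^{1-\gamma}$ and $M=U(V)$ are martingales in every scenario.

Between stresses, (1) and (12) show that $\ln X^{\hat\pi}+y_{A(t)}$ has the same increments as $\ln V$. At stress $j$, the product $X^{\hat\pi}e^{y}$ is multiplied by

$$(1-\pi_A^\top z^{(j)})\,e^{\,y_{A\setminus\{j\}}-y_A}\ge1.$$

So the wealth is positive, $X^{\hat\pi}(T)\ge V(T)$, $M$ is a guarantee, and $w(\hat\pi)\ge M(0)$.

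Under $Q$, a stress occurs only where its constraint binds, so $X^{\hat\pi}(T)=V(T)$. This gives property (i) of Theorem 2. It also gives $Y=V^{1-\gamma}$, $\beta=(1-\gamma)\psi$ and $\eta_j=0$. With these values, (9) is (13). Hence $v=M(0)$ and $Q$ is least favourable. □

**Constant coefficients.** Now let $r,b,\sigma$ be constant. As in [15], write $\phi_\gamma(p)=\phi_A(t,p,0)$ and $\pi^*=\gamma^{-1}a^{-1}(b-r\mathbf 1)$. With $q_A=0$, (12) becomes an autonomous system $y'=F(y)$ for $y=(y_A)_A$.

The maximum in (12) is a finite concave function of the right-hand sides of the constraints, so $F$ is locally Lipschitz. Inductively, $y_A\le(T-t)\phi_\gamma(\pi^*)$ and some fixed $-k\mathbf 1$ is feasible, so $y_A'$ is bounded. Thus the system has a unique solution on $[0,T]$.

**Corollary 1** (Necessity of the conditions of Korn and Müller) *Let the coefficients be constant, let $U$ be CRRA, and assume $(\pi^*)^\top z^{(j)}>0$ for all $j$, as in [15].*

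*(i) There are $0=t_0<\dots<t_{k+1}=T$ with the following property. For each interval $[t_s,t_{s+1}]$ and each $A\ne\emptyset$ there is a nonempty $I\subseteq A$ whose stresses are linearly independent, whose constraints bind, and for which*

$$\pi_A(t)=\pi^*-\frac1\gamma\sum_{j\in I}\mu_{A,j}(t)\,a^{-1}z^{(j)},\qquad\mu_{A,j}(t)\ge0.$$

*Each $\pi_A$ is continuous.*

*(ii) Every optimal portfolio process that is right-continuous before the first stress equals $\pi_{A_0}$ on $[0,T\wedge\tau_1)$, $P$-a.s.*

*(iii) For $n=2$, $\pi_{\{1,2\}}$ satisfies the hypotheses of [15, Theorem 3]. So these hypotheses can always be met, and they are necessary for an optimal pre-stress strategy of that paper, apart from its value at $T$.*

*Proof* (i) The finiteness argument is of a known type for piecewise analytic systems, see [21].

Let $I=(I_A)_A$ be a family of subsets $I_A\subseteq A$ with linearly independent stresses. Solve (13) with the constraints in $I_A$ binding and all other multipliers zero. This gives portfolios and multipliers that are analytic in $y$. Let $O_I$ be the closed set where these portfolios are feasible and these multipliers are nonnegative. The finitely many sets $O_I$ cover the state space. Each is defined by finitely many analytic inequalities, and on $O_I$ the field $F$ equals an analytic field $F_I$.

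Fix $s<T$, and let $y^k$ be the Picard iterates starting from the constant $y(s)$. Then $y^k-y=O(|t-s|^{k+1})$. Suppose that $y^k$ agrees, to the right of $s$, with a function analytic at $s$. Then the defining functions of all $O_I$ have constant signs along $y^k$ just to the right of $s$. So $y^k$ stays in a single set $O_{I(k)}$ there, and $y^{k+1}$ has the same analyticity property.

Some $I$ equals $I(k)$ for infinitely many $k$. For these $k$ we have $y'=F_I(y)+O(|t-s|^{k+1})$. Let $y^I$ be the analytic solution of $y'=F_I(y)$ through $y(s)$. By Gronwall's lemma, $y^k-y^I=O(|t-s|^{k+1})$.

If a defining function of $O_I$ were negative along $y^I$ just to the right of $s$, it would vanish at $s$ to at most finite order. It would then also be negative along $y^k$ for large such $k$, which is impossible. So $y^I$ stays in $O_I$, and $y=y^I$ by uniqueness.

The same argument works to the left of any $s>0$, and compactness gives the partition. Each $\pi_A$ is continuous on each closed interval, hence on $[0,T]$.

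It remains to show that $I_A\neq\emptyset$. It suffices to prove that $g_A=\phi_\gamma(\pi^*)-\phi_\gamma(\pi_A)$ is positive for $A\ne\emptyset$. This holds at $T$, where $\pi^*$ is infeasible. We use induction on $|A|$.

For $|A|=1$, the difference $y_A-y_\emptyset$ solves an autonomous, locally Lipschitz equation with right-hand side $g_A$. It cannot reach a rest point. For $|A|\ge2$, suppose that $s<T$ is the largest zero of $g_A$. Then for every $j\in A$,

$$(y_A-y_{A\setminus\{j\}})'(s)=-g_{A\setminus\{j\}}(s)<0.$$

So $\pi^*$ remains feasible just to the right of $s$, a contradiction.

(ii) This follows from Theorem 1(iii), Theorem 3 and right-continuity.

(iii) On an interval where constraint $j$ binds, $N_j=\pi_A^\top z^{(j)}$ equals $1-e^{y_A-y_{A\setminus\{j\}}}$. Hence

$$N_j'=(1-N_j)\big(\phi_\gamma(\pi_A)-\phi_\gamma(\pi_{A\setminus\{j\}})\big).\tag{14}$$

In the rest of this proof, equation numbers other than (14) refer to [15]. For $|A|=1$, (14) is their equation (3), so $\pi_{\{1\}}$ and $\pi_{\{2\}}$ are their one-stress strategies. For $A=\{1,2\}$, (14) is their (19) if $|I|=1$, and their (22) and (23) if $|I|=2$. Solving the binding constraints for the multipliers gives their (18), respectively (20) and (21).

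In their notation, our two constraints say that the relative losses $RL_{12}$ and $RL_{21}$ are at most $1-e^{y_{\{1,2\}}-y_\emptyset}$. So a binding constraint identifies the larger relative loss, as they require. At $T$ this loss is zero. □

**Remark 2** (*Meaning of the multipliers*) By Theorem 3, each Lagrange multiplier of [15] is a least favourable stress intensity divided by the fraction of wealth that survives the stress. For one stock, one stress $z$ and $b>r$, this intensity is

$$\lambda(t)=\frac{\gamma\sigma^2}{z}\,(\pi^*-\hat\pi(t))\,(1-\hat\pi(t)z).$$

At the horizon it equals $(b-r)/z$, the rate at which the stress cancels the expected excess return.

## 7 Conclusion

Under (A1) and (A2), the worst-case problem with stresses has a saddle point in which the market uses intensities, and the optimal wealth is unique before the first stress. For utility functions with $U'(0+)=\infty$, this yields a verification theorem that is both necessary and sufficient. For general utility its conditions are implicit. For CRRA utility and the bounded coefficients of Sect. 6, they are solved by a recursive system of BSDEs. In the model of [15], a single system of ordinary differential equations replaces the search for candidates.

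Short sales are used in Proposition 2 and Lemma 3. The corresponding problem with portfolio constraints is not covered by our proofs.
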